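\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lb}{\overline{\mathcal{L}}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Imax}{\mathcal{I}_{\rm max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Exact Leakage Rates in Zero-Error Source Coding:\\ Multiple Guesses, Approximate Guesses, and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a zero-error source code must leak to an adversary who makes several guesses and accepts approximate answers. A confusion graph describes the receiver's requirement and an approximation graph describes the adversary's tolerance. Leakage is the logarithm of the factor by which the codeword raises the adversary's success probability, for the worst source. Liu \emph{et al.} proved that the optimal leakage rate for one exact guess is the logarithm of the fractional chromatic number, and gave bounds for the other adversaries. For memoryless sources, we give a single-letter formula that holds for every pair of graphs and every number of guesses, to within $O(\log t)$ bits at sequence length $t$. We give a second formula, which can be strictly larger, for the worst case over all sources with memory. One deterministic variable-length code attains it against all these adversaries at once. For exact guesses the two formulas agree, a linear program gives the optimal leakage at every length, and we find the guessing rate above which the one-guess formula fails. Finally, we characterize the trade-off between fixed-length compression and leakage for memoryless sources, and show that with approximate guesses optimal compression can force extra leakage.
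\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines the least information that a zero-error source code reveals to an adversary with a list of approximate guesses.

In K\"orner's source coding model \cite{korner}, a \emph{confusion graph} $\Gamma$ joins the pairs of source symbols that the receiver has to tell apart. Two sequences may share a codeword only if they are nonadjacent in every position. As a toy example, take a machine with one faulty state and two working states, and an operator who only needs to know when it is faulty. The confusion graph is a path on three vertices, with the faulty state in the middle. An eavesdropper who wants the whole sequence of states learns the times of the faults from the codeword, and has to guess the rest.

Smith \cite{smith} proposed to measure such a leak by comparing the probabilities of a correct guess with and without the observation. Braun \emph{et al.} \cite{braun} maximized this ratio over the source distribution, and the result coincides with the maximal leakage of Issa \emph{et al.} \cite{iwk}. Liu \emph{et al.} \cite{liu} brought this measure to K\"orner's model. Their main theorem says that the optimal leakage rate against one exact guess is $\log\chi_f(\Gamma)$, where $\chi_f$ is the fractional chromatic number. They also introduced adversaries who make $g(t)$ guesses at a sequence of length $t$ and accept the errors specified by an \emph{approximation graph} $\Theta$. For these they obtained lower and upper bounds, neither of which depends on $g$. They left open whether the number of guesses affects the rate, with or without approximation, and whether variable-length compression conflicts with low leakage. The dependence on the number of guesses is also left open in their later work on index coding \cite{liuindex}.

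The closest result outside this line is due to Issa and Wagner \cite{iw}. For a fixed memoryless source and a single guess, they found the optimal exponent of the adversary's success probability under general distortion criteria, with or without a rate constraint. They used an encoder that works type by type, and we borrow this idea. The one-guess cases of our Theorems \ref{thm:main} and \ref{thm:rate} can be viewed as evaluating the gap between their exponent and the blind exponent at the worst source. Their results do not cover exponentially long lists or sources with memory. Weinberger and Merhav \cite{wm} studied a related exponent with a secret key. Schieler and Cuff \cite{sc} allowed exponentially long lists, but measured secrecy by the least distortion in the list. Girish \emph{et al.} \cite{gmt} studied the exponents of exact guessing when the source and a memoryless side channel are fixed.

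{\it Contributions and organization:} Section \ref{sec:model} sets up the problem. Our results are the following.

1) In Section \ref{sec:main}, we extend the main theorem of \cite{liu} from one exact guess to every $\Theta$ and every $g$. For memoryless sources, Theorem \ref{thm:main} gives a single-letter formula with error $O(\log t)$, uniformly in $g$. This replaces the bounds of \cite[Theorems 2--4]{liu} by an equality. Scalar mappings, which are optimal for one exact guess, are no longer optimal in general.

2) In Section \ref{sec:memory}, we take the worst case over all distributions of the source sequence. Theorem \ref{thm:memory} gives a different single-letter formula, attained by a deterministic code that depends on neither $\Theta$ nor $g$.

3) In Section \ref{sec:exact}, we find the optimal leakage against exact guesses at every length, with no error term. If $\Gamma$ has an edge, the rate equals $\log\chi_f(\Gamma)$ exactly up to an explicit guessing rate. In particular, the number of guesses can affect the leakage rate.

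4) In Section \ref{sec:rate}, we show that for exact guesses there is no trade-off between the variable-length compression rate and the leakage rate. For approximate guesses and memoryless sources there can be one, already for fixed-length codes, and we characterize it for those codes.

Appendix \ref{app:basic} states the standard facts on graphs and types that we use.

{\it Notation:} Logarithms are to base $2$, $[a]^+\doteq\max\{a,0\}$, $H$ is entropy, and $h$ is binary entropy. For a function $f$ on a finite set, $f(K)\doteq\sum_{x\in K}f(x)$ and $f^{\otimes t}(x^t)\doteq\prod_jf(x_j)$. Products, quotients and inequalities of functions are pointwise, $\ip{\cdot}{\cdot}$ is the inner product, and $\one_K$ is the indicator of $K$. The source alphabet is $\Xc$ and $n\doteq|\Xc|$. For a type $Q$ of length $t$, $\Tc_Q$ is its type class and $U_Q$ is the uniform distribution on $\Tc_Q$. We set $\nu\doteq(t+1)^n$. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $n$.

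\section{System Model and Problem Formulation}\label{sec:model}

{\textbf{Source coding with a confusion graph:}}
We follow the model of \cite{liu}. Let $\Gamma$ be a graph on $\Xc$. Two sequences in $\Xc^t$ are adjacent in $\Gamma_t$ if they are adjacent in $\Gamma$ in at least one position. A mapping is a conditional distribution $C=P_{Y|X^t}$ with a finite code alphabet $\Yc$. It is \emph{valid} if $\{x^t:C(y|x^t)>0\}$ is independent in $\Gamma_t$ for each $y$.

Write $\Imax(\cdot)$ for the family of maximal independent sets of a graph. The coordinate projections of an independent set of $\Gamma_t$ are independent in $\Gamma$, so the members of $\Imax(\Gamma_t)$ are the products of members of $\Imax(\Gamma)$. For each codeword $y$ of a valid mapping we fix $T_1(y),\dots,T_t(y)\in\Imax(\Gamma)$ such that
\begin{align}
C(y|x^t)>0\quad\Longrightarrow\quad x^t\in T_1(y)\times\dots\times T_t(y).\label{eq:box}
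\end{align}

{\textbf{Leakage to an adversary with a list:}}
Let $\Theta$ be a second graph on $\Xc$, and let $N(z)$ consist of $z$ and its neighbors in $\Theta$. A guess $z^t$ succeeds if the source sequence lies in $N(z^t)\doteq N(z_1)\times\dots\times N(z_t)$. The adversary makes $g=g(t)$ guesses. If the source sequence has distribution $\pi$, its optimal success probabilities without and with the codeword are
\begin{align*}
S_g(\pi)\doteq\max_{K\subseteq\Xc^t:\,|K|\le g}\pi\Big(\bigcup_{z^t\in K}N(z^t)\Big),\qquad
S_g(\pi,C)\doteq\sum_{y\in\Yc}S_g\big(\pi\,C(y|\cdot)\big).
\end{align*}
We use these definitions for all nonnegative functions $\pi$. Both quantities are monotone, positively homogeneous and subadditive in $\pi$, and both satisfy $S_g\le gS_1$. Also $S_g(\pi)\le S_g(\pi,C)\le\pi(\Xc^t)$. For $\pi\neq0$, the leakage
\begin{align*}
L(\pi,C)\doteq\log\frac{S_g(\pi,C)}{S_g(\pi)}
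\end{align*}
is therefore nonnegative and unchanged by scaling $\pi$.

The optimal leakages for memoryless sources and for arbitrary sources are
\begin{align}
\Lc^t_{\Theta,g}\doteq\inf_{C\text{ valid}}\max_{P}L(P^{\otimes t},C),\qquad
\Lb^t_{\Theta,g}\doteq\inf_{C\text{ valid}}\max_{\pi}L(\pi,C),\label{eq:def}
\end{align}
where $P$ and $\pi$ range over the distributions on $\Xc$ and $\Xc^t$. The first is the quantity studied in \cite{liu}. By continuity, requiring full support would not change either value. The \emph{leakage rates} $\Lc_{\Theta,g}$ and $\Lb_{\Theta,g}$ are the limits of these quantities divided by $t$. We drop the subscript $\Theta$ when $\Theta$ has no edges (\emph{exact} guesses), and the subscript $g$ when $g=1$. Thus the main theorem of \cite{liu} reads $\Lc=\log\chi_f(\Gamma)$.

Throughout, $s\doteq t^{-1}\log g$. If $s$ has a finite limit $\sigma$ as $t\to\infty$, we say that $g$ has \emph{guessing rate} $\sigma$.

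\section{Leakage Rate for Memoryless Sources: Characterization}\label{sec:main}

In this paper, a \emph{convex corner} on $\Xc$ is a compact convex set $\Kc\subseteq[0,1]^{\Xc}$ that contains the unit vectors and is down-closed, i.e., $0\le v\le u\in\Kc$ implies $v\in\Kc$. Following Csisz\'ar \emph{et al.} \cite{cklms}, its entropy at a distribution $Q$ is
\begin{align}
H_{\Kc}(Q)\doteq\min_{u\in\Kc}\sum_{x}Q(x)\log\frac1{u(x)}.\label{eq:entropy}
\end{align}
Two corners describe the adversary before and after it sees the codeword:
\begin{align*}
\Bc&\doteq\Big\{v\ge0:\ v\le\sum_{z}q(z)\one_{N(z)}\text{ for some distribution $q$ on $\Xc$}\Big\},\\
\Ac&\doteq\big\{u\ge0:\ u\one_T\in\Bc\text{ for every }T\in\Imax(\Gamma)\big\}.
\end{align*}
A vector $v\in\Bc$ lists success probabilities, one for each source symbol, that a random guess drawn from $q$ can guarantee. We say that $q$ \emph{realizes} $v$. A vector in $\Ac$ lists probabilities that can be guaranteed once the adversary is told any independent set containing the symbol. Since $\Bc\subseteq\Ac$, we have $0\le H_{\Ac}\le H_{\Bc}$.

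\begin{theorem}\label{thm:main}
For all graphs $\Gamma,\Theta$ on $\Xc$ and all integers $t\ge2$ and $g\ge1$,
\begin{align}
\Lc^t_{\Theta,g}=tF(s)+O(\log t),\qquad
F(s)\doteq\max_Q\min\big\{[H_{\Bc}(Q)-s]^+,\ H_{\Bc}(Q)-H_{\Ac}(Q)\big\},\label{eq:main}
\end{align}
where $Q$ ranges over the distributions on $\Xc$. The upper bound is attained by a mapping that does not depend on $g$. The lower bound holds for one memoryless source and all valid mappings simultaneously. In particular, if $g$ has guessing rate $\sigma$, then $\Lc_{\Theta,g}=F(\sigma)$.
\end{theorem}

The proof rests on four lemmas. The first is the optimality condition for \eqref{eq:entropy}, as in \cite{cklms}, together with its consequence for type classes.

\begin{lemma}\label{lem:dual}
Let $u$ attain the minimum in \eqref{eq:entropy}. Define the \emph{dual vector} $w$ of $(\Kc,Q)$ by $w=Q/u$ on the support of $Q$ and $w=0$ elsewhere. Then $\ip{w}{v}\le1$ for all $v\in\Kc$. If $Q$ is a type of length $t$, then $u^{\otimes t}=2^{-tH_{\Kc}(Q)}$ on $\Tc_Q$, and
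\begin{align}
U_Q\le\nu\,2^{-tH_{\Kc}(Q)}\,w^{\otimes t}.\label{eq:dominate}
\end{align}
\end{lemma}

\begin{IEEEproof}
Since $\one/n\in\Kc$, the minimum is finite and $u>0$ on the support of $Q$. The right derivative of $\sum_xQ(x)\ln((1-\lambda)u(x)+\lambda v(x))$ at $\lambda=0$ is $\ip{w}{v}-1$, and it cannot be positive. On $\Tc_Q$ we have $u^{\otimes t}=\prod_xu(x)^{tQ(x)}=2^{-tH_{\Kc}(Q)}$, and hence $w^{\otimes t}=2^{tH_{\Kc}(Q)-tH(Q)}$. Now \eqref{eq:dominate} follows from $|\Tc_Q|\ge2^{tH(Q)}/\nu$.
\end{IEEEproof}

For a type $Q$, put
\begin{align*}
a_Q\doteq\min\{1,g2^{-tH_{\Ac}(Q)}\},\qquad b_Q\doteq\min\{1,g2^{-tH_{\Bc}(Q)}\}.
\end{align*}
Independent random guesses achieve these success probabilities on $\Tc_Q$, up to a factor of two.

\begin{lemma}\label{lem:guess}
For every type $Q$, every $\pi\ge0$ and every valid $C$,
\begin{align*}
S_g(\pi)\ge\tfrac12b_Q\,\pi(\Tc_Q),\qquad S_g(U_Q,C)\ge\tfrac12a_Q.
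\end{align*}
\end{lemma}

\begin{IEEEproof}
If one random guess succeeds with probability at least $p$, then $g$ independent guesses succeed with probability at least
\begin{align}
1-e^{-gp}\ge\tfrac12\min\{1,gp\}.\label{eq:amplify}
\end{align}
Let $v$ attain $H_{\Bc}(Q)$ and let $q$ realize $v$. A guess drawn from $q^{\otimes t}$ succeeds on each $x^t\in\Tc_Q$ with probability at least $v^{\otimes t}(x^t)=2^{-tH_{\Bc}(Q)}$. The best list does at least as well as a random one, which proves the first bound.

Let $u$ attain $H_{\Ac}(Q)$ and let $q_T$ realize $u\one_T$. On seeing $y$, draw the symbols of a guess independently, the $j$th from $q_{T_j(y)}$. By \eqref{eq:box}, it succeeds with probability at least $u^{\otimes t}(x^t)=2^{-tH_{\Ac}(Q)}$ on each $x^t\in\Tc_Q$ with $C(y|x^t)>0$. This proves the second bound.
\end{IEEEproof}

The next lemma shows that the worst memoryless source for any mapping is found by examining one type at a time. The source that exposes a type $Q$ is in general not $Q$, but its normalized dual vector.

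\begin{lemma}\label{lem:transfer}
For each type $Q$ there is a distribution $P_Q$ on $\Xc$ such that, for every mapping $C$,
\begin{align}
L(P_Q^{\otimes t},C)\ge\log\frac{S_g(U_Q,C)}{b_Q}-\log\nu.\label{eq:transfer:lower}
\end{align}
Conversely, for every $P$ and every $C$,
\begin{align}
L(P^{\otimes t},C)\le\max_{\text{types }Q}\log\frac{S_g(U_Q,C)}{b_Q}+\log(2\nu).\label{eq:transfer:upper}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $w$ be the dual vector of $(\Bc,Q)$ and set $P_Q=w/w(\Xc)$. Since $\one_{N(z)}\in\Bc$, Lemma \ref{lem:dual} gives $w(N(z))\le1$ for every $z$. Hence $S_g(w^{\otimes t})\le g$. By \eqref{eq:dominate},
\begin{align*}
S_g(w^{\otimes t},C)\ge\nu^{-1}2^{tH_{\Bc}(Q)}S_g(U_Q,C).
\end{align*}
Dividing proves \eqref{eq:transfer:lower} when $b_Q<1$. When $b_Q=1$, its right side is negative and there is nothing to prove.

For $\pi=P^{\otimes t}$ we have $\pi=\sum_Q\pi(\Tc_Q)U_Q$. Subadditivity and Lemma \ref{lem:guess} give
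\begin{align*}
S_g(\pi,C)\le\sum_Q\pi(\Tc_Q)S_g(U_Q,C)\le2S_g(\pi)\sum_Q\frac{S_g(U_Q,C)}{b_Q}.
\end{align*}
There are at most $\nu$ types, so \eqref{eq:transfer:upper} follows.
\end{IEEEproof}

The last lemma supplies the encoder. It is an instance of the duality for channel design with a known prior, studied by Khouzani and Malacaria \cite{km}.

\begin{lemma}\label{lem:minimax}
Let $G$ be a graph, $\Kc$ a convex corner on its vertices, and $w\ge0$. Then
\begin{align*}
\min_C\sum_T\max_{v\in\Kc}\ip{w\,C(T|\cdot)}{v}=\max\big\{\ip{w}{u}:\ u\ge0,\ u\one_T\in\Kc\text{ for all }T\big\},
\end{align*}
where $T$ ranges over $\Imax(G)$, and $C$ over the conditional distributions with $C(T|x)=0$ for $x\notin T$.
\end{lemma}

\begin{IEEEproof}
The left side is $\min_C\max_{(v_T)}\sum_{x,T}w(x)C(T|x)v_T(x)$, with each $v_T\in\Kc$. The objective is bilinear and both domains are compact and convex. By the minimax theorem it equals
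\begin{align*}
\max_{(v_T)}\sum_xw(x)\min_{T\ni x}v_T(x).
\end{align*}
The vector $u(x)=\min_{T\ni x}v_T(x)$ satisfies $u\one_T\le v_T$, so it is feasible on the right side. Every feasible $u$ arises in this way, from $v_T=u\one_T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
For real numbers $a\le b$,
\begin{align}
[b-s]^+-[a-s]^+=\min\{[b-s]^+,\,b-a\}.\label{eq:identity}
\end{align}
Therefore $\max_Q\log(a_Q/b_Q)=tF_t(s)$, where $F_t$ is defined like $F$ with $Q$ restricted to types of length $t$. By the continuity estimate \eqref{eq:continuity} in Appendix \ref{app:basic}, $tF_t(s)=tF(s)+O(\log t)$.

Take a type $Q$ attaining $F_t(s)$. By \eqref{eq:transfer:lower} and Lemma \ref{lem:guess}, every valid $C$ satisfies
\begin{align*}
L(P_Q^{\otimes t},C)\ge tF_t(s)-\log(2\nu).
\end{align*}

We now build the mapping. For each type $Q$, let $w$ be the dual vector of $(\Ac,Q)$. Apply Lemma \ref{lem:minimax} with $G=\Gamma$ and $\Kc=\Bc$. Its right side is $\max_{u\in\Ac}\ip{w}{u}\le1$. So there is a valid scalar mapping $C_Q$ from $\Xc$ to $\Imax(\Gamma)$ with $S_1(w,C_Q)\le1$. Neighborhoods of sequences are products, so the best single guess can be chosen coordinatewise, and
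\begin{align*}
S_1(w^{\otimes t},C_Q^{\otimes t})=S_1(w,C_Q)^t\le1.
\end{align*}
Let $C^*$ compute the type $Q$ of $x^t$ and then apply $C_Q$ independently to each symbol. This mapping is valid and does not depend on $g$. By \eqref{eq:dominate},
\begin{align*}
S_g(U_Q,C^*)\le\min\{1,\,gS_1(U_Q,C_Q^{\otimes t})\}\le\min\{1,\,g\nu2^{-tH_{\Ac}(Q)}\}\le\nu a_Q.
\end{align*}
Then \eqref{eq:transfer:upper} gives $L(P^{\otimes t},C^*)\le tF_t(s)+\log(2\nu^2)$ for every $P$. The statement about rates follows because $F$ is $1$-Lipschitz.
\end{IEEEproof}

For one guess, the formula has a geometric form. The proof is in Appendix \ref{app:dilation}.

\begin{corollary}\label{cor:dilation}
For all $\Gamma$ and $\Theta$,
\begin{align*}
\Lc_{\Theta}=\log\min\{c>0:\Ac\subseteq c\Bc\}.
\end{align*}
If $\Theta$ is a disjoint union of cliques, then $\Lc_{\Theta}=\log\max_R\chi_f(\Gamma[R])$. Here $R$ ranges over the \emph{transversals}, i.e., the sets with exactly one vertex in each clique, and $\Gamma[R]$ is the induced subgraph.
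\end{corollary}

The second case describes an adversary who wants a fixed function of each symbol. When all the cliques are single vertices, it reduces to $\Lc=\log\chi_f(\Gamma)$. That rate is achieved in \cite{liu} by applying one fixed mapping to every symbol. The following example shows that such mappings do not suffice in general.

\begin{example}\label{ex:bits}
Let $\Xc=\{0,1\}^2$, and let $\Gamma=\Theta$ have the two edges $\{(i,0),(i,1)\}$, $i=0,1$. Every transversal is independent in $\Gamma$, so $\Lc_{\Theta}=0$. Let $C$ be a valid scalar mapping. The supports of $C(\cdot|0,0)$ and $C(\cdot|0,1)$ are disjoint, so for some $j$ the support of $C(\cdot|0,j)$ has probability at most $1/2$ under $C(\cdot|1,0)$. For $P$ uniform on $\{(0,j),(1,0)\}$ and $g=1$,
\begin{align*}
t^{-1}L(P^{\otimes t},C^{\otimes t})=\log\sum_y\max\{C(y|0,j),C(y|1,0)\}\ge\log\tfrac32.
\end{align*}
\end{example}

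\section{Extensions and Refinements: Memory, Exact Guesses, and Compression}\label{sec:extensions}

We need a third corner. Let $\Vc$ be the convex hull of the indicators of the independent sets of $\Gamma$. Then $H_{\Gamma}\doteq H_{\Vc}$ is K\"orner's graph entropy (cf. Appendix \ref{app:basic}).

\subsection{Leakage for the Case of Sources with Memory}\label{sec:memory}

For one exact guess the uniform source is the worst one \cite{braun}, so memory makes no difference. For approximate guesses it does. A source with memory can be supported on well-separated sequences, and then the tolerance $\Theta$ is of little help to a blind adversary. The following theorem is proved in Appendix \ref{app:memory}.

\begin{theorem}\label{thm:memory}
For all graphs $\Gamma,\Theta$ on $\Xc$ and all integers $t\ge2$ and $g\ge1$,
\begin{align}
\Lb^t_{\Theta,g}=t\Fb(s)+O(\log t),\qquad
\Fb(s)\doteq\max_Q\min\big\{[H_{\Bc}(Q)-s]^+,\ H_{\Gamma}(Q)\big\}.\label{eq:memory}
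\end{align}
The upper bound is attained by a deterministic binary prefix code that depends only on $\Gamma$ and $t$, and that uses $tH_{\Gamma}(Q)+O(\log t)$ bits on sequences of type $Q$. The lower bound holds for one source and all valid mappings simultaneously. In particular, if $g$ has guessing rate $\sigma$, then $\Lb_{\Theta,g}=\Fb(\sigma)$.
\end{theorem}

In Example \ref{ex:bits}, the uniform $Q$ has $H_{\Bc}(Q)=H_{\Gamma}(Q)=1=\log\chi_f(\Gamma)$. Hence $\Lb_{\Theta}=1$, although $\Lc_{\Theta}=0$.

\begin{remark}\label{rem:blocks}
Memory of bounded length already comes close to \eqref{eq:memory}. Fix $k\ge2$ and a guessing rate $\sigma$, and let $t$ run through the multiples of $k$. The optimal leakage rate over sources made of i.i.d. blocks of length $k$ is at least $\Fb(\sigma)-O(k^{-1}\log k)$. This is also shown in Appendix \ref{app:memory}.
\end{remark}

\subsection{Leakage for the Case of Exact Guesses}\label{sec:exact}

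When $\Theta$ has no edges, the problem can be solved at every length. For a graph $G$, define
\begin{align}
\chi_f(G;g)\doteq\max\Big\{\sum_xw(x):\ 0\le w\le1/g,\ \ w(T)\le1\text{ for all }T\in\Imax(G)\Big\}.\label{eq:lp}
\end{align}
This is the fractional clique program with a cap on each weight, so $\chi_f(G;1)=\chi_f(G)$. The next two results are proved in Appendix \ref{app:exact}.

\begin{theorem}\label{thm:exact}
For every $\Gamma$, every $t\ge1$ and every integer $1\le g\le n^t$,
\begin{align*}
\Lc^t_g=\Lb^t_g=\log\chi_f(\Gamma_t;g).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:threshold}
If $g$ has guessing rate $\sigma$, then
\begin{align}
\Lc_g=\max_Q\min\{[H(Q)-\sigma]^+,\ H_{\Gamma}(Q)\}.\label{eq:exact:rate}
\end{align}
If $\Gamma$ has an edge, then $\Lc_g=\log\chi_f(\Gamma)$ if and only if
\begin{align*}
\sigma\le\sigma^*(\Gamma)\doteq\max_w\sum_x\frac{w(x)}{\chi_f(\Gamma)}\log\frac1{w(x)},
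\end{align*}
where $w$ ranges over the fractional cliques of $\Gamma$ of total weight $\chi_f(\Gamma)$. At $\sigma=\log\alpha(\Gamma)$, where $\alpha$ is the independence number, $\Lc_g=\log(n/\alpha(\Gamma))$.
\end{corollary}

Liu \emph{et al.} \cite[Theorem 2]{liu} proved $\log(n/\alpha(\Gamma))\le\Lc_g\le\log\chi_f(\Gamma)$ for $g(t)\le\alpha(\Gamma)^t$. Their two bounds are thus the values of \eqref{eq:exact:rate} at the two ends of this range. In particular, $\Lc_g=\Lc$ throughout the range if and only if $\chi_f(\Gamma)=n/\alpha(\Gamma)$.

\begin{example}\label{ex:path}
Let $\Gamma$ be the three-vertex path of Section \ref{sec:intro}. If $Q$ gives total mass $p$ to the two ends, then $H_{\Gamma}(Q)=h(p)$. Also $H(Q)\le h(p)+p$, with equality when the ends are equally likely. Maximizing \eqref{eq:exact:rate} over $p$ gives
\begin{align*}
\Lc_g=\begin{cases}1,&0\le\sigma\le1/2,\\ h(\sigma),&1/2\le\sigma\le2/3,\\ \log3-\sigma,&2/3\le\sigma\le1.\end{cases}
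\end{align*}
So neither $\Lc_g=\Lc$ nor $\Lc_{\Theta,g}=\Lc_{\Theta}$ holds in general, which answers two questions of \cite[Section IV]{liu}.

The maximal independent sets of $\Gamma_t$ partition $\Xc^t$, and $\binom tj$ of them have size $2^j$. Hence
\begin{align*}
\chi_f(\Gamma_t;g)=\sum_{j=0}^t\binom tj\min\{1,2^j/g\}.
\end{align*}
Fix $\sigma\in(1/2,2/3)$ and take $g=2^{\lfloor\sigma t\rfloor}$. For large $t$ the terms decay geometrically on both sides of $j=\lfloor\sigma t\rfloor$. Stirling's formula then gives $\Lc_g^t=th(s)-\frac12\log t+O(1)$, with a constant depending on $\sigma$. The order of the error terms in Theorems \ref{thm:main} and \ref{thm:memory} therefore cannot be improved in general.
\end{example}

\subsection{Leakage for the Case of a Limited Compression Rate}\label{sec:rate}

We first answer the question on variable-length codes raised in \cite[Remark 1]{liu}. The optimal expected rate for a memoryless source $P$ is known to be $H_{\Gamma}(P)$ \cite{korner,ao}. It can be reached for every $P$ at no cost in leakage rate.

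\begin{corollary}\label{cor:variable}
Against exact guesses, the worst-case leakage of the code of Theorem \ref{thm:memory} is at most $\Lc^t_g+O(\log t)$ for every $g$. For every memoryless source $P$, its expected length is within $O(\log t)$ of that of the best valid prefix code designed for $P$.
\end{corollary}

\begin{IEEEproof}
The first claim follows from Theorems \ref{thm:memory} and \ref{thm:exact}; for $g>n^t$ there is no leakage. Since $H_{\Gamma}$ is concave, the expected length is at most $tH_{\Gamma}(P)+O(\log t)$. By \eqref{eq:box} and \eqref{eq:korner}, every valid prefix code, stochastic or not, has expected length at least
\begin{align*}
H(Y)\ge I(X^t;Y)\ge\sum_jI(X_j;T_j(Y))\ge tH_{\Gamma}(P),
\end{align*}
which proves the second claim.
\end{IEEEproof}

Approximate guesses behave differently. For $r\ge\log\chi_f(\Gamma)$, the optimal fixed-length compression rate, let $\Lc_{\Theta,g}(r)$ be the infimum of
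\begin{align*}
\limsup_{t\to\infty}t^{-1}\max_PL(P^{\otimes t},C_t)
\end{align*}
over sequences of valid mappings $C_t$ whose code alphabets satisfy $\limsup_tt^{-1}\log|\Yc_t|\le r$. For a joint distribution $J$ of a pair $(X,W)$ with $X\in W\in\Imax(\Gamma)$, write $I(J)\doteq I(X;W)$ and define
\begin{align*}
\Phi(J)\doteq\sum_TJ_W(T)\,H_{\Bc}(J_{X|W=T}),\qquad E(Q,r)\doteq\max\{\Phi(J):\ J_X=Q,\ I(J)\le r\}.
\end{align*}
The constraint set is nonempty by \eqref{eq:korner}. The following theorem is proved in Appendix \ref{app:rate}.

\begin{theorem}\label{thm:rate}
If $r\ge\log\chi_f(\Gamma)$ and $g$ has guessing rate $\sigma$, then
\begin{align*}
\Lc_{\Theta,g}(r)=\sup_Q\min\big\{[H_{\Bc}(Q)-\sigma]^+,\ H_{\Bc}(Q)-E(Q,r)\big\}.
\end{align*}
\end{theorem}

\begin{example}\label{ex:tradeoff}
Let $G$ be the Hoffman--Singleton graph. It has $50$ vertices, is connected, $7$-regular and triangle-free, and has eigenvalues $7,2,-3$ \cite{gr}. On $\Xc=\{1,2,3\}\times V(G)$, join $(i,v)$ and $(i',v')$ in $\Gamma$ if $i\ne i'$ and $v,v'$ are adjacent in $G$. Let $\Theta$ consist of three cliques, one on each class $\{i\}\times V(G)$. The graph $\Gamma$ is triangle-free and some transversal contains an edge. So Corollary \ref{cor:dilation} gives $\Lc_{\Theta}=1$.

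The eigenvalues of $\Gamma$ are the products of those of $G$ with $2$ and $-1$. Thus $\Gamma$ is $14$-regular with least eigenvalue $-7$, whose eigenvectors depend only on $i$. By the ratio bound (Appendix \ref{app:basic}), $\alpha(\Gamma)=50$ and the three classes are the only independent sets of that size. Hence $\chi_f(\Gamma)=3$. For uniform $Q$, the constraint $I(J)\le\log3$ means $H(X|W)\ge\log50$, so $W$ is almost surely a class and $E(Q,\log3)=0$. Also $H_{\Bc}(Q)=\log3$, which is the maximum of $H_{\Bc}$. Theorem \ref{thm:rate} gives
\begin{align*}
\Lc_{\Theta}(\log3)=\log3>1=\Lc_{\Theta}.
\end{align*}
Here optimal compression and optimal leakage cannot be achieved together.
\end{example}

\appendices

\section{Basic Facts on Graphs and Types}\label{app:basic}

A \emph{fractional clique} of a graph $G$ is a vector $w\ge0$ with $w(T)\le1$ for every independent set $T$. By linear programming duality, $\chi_f(G)$ is both the largest total weight of a fractional clique and the least total weight of a fractional cover of the vertices by independent sets \cite{su}. The second description gives $\one/\chi_f(\Gamma)\in\Vc$. Together with K\"orner's formula for graph entropy \cite{korner,cklms}, this yields
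\begin{align}
H_{\Gamma}(Q)=\min\{I(X;W):\ X\sim Q,\ X\in W\in\Imax(\Gamma)\}\le\log\chi_f(\Gamma).\label{eq:korner}
\end{align}

The \emph{ratio bound} \cite{gm} concerns a $d$-regular graph on $m$ vertices with least eigenvalue $-\lambda<0$. Every independent set $T$ has $|T|\le m\lambda/(d+\lambda)$. If equality holds, then $\one_T-(|T|/m)\one$ is an eigenvector for $-\lambda$.

We use the following facts on types \cite[Chapter 2]{ck}. There are at most $\nu$ types of length $t$, and $|\Tc_Q|\ge2^{tH(Q)}/\nu$. Every distribution is within $\ell_1$-distance $n/t$ of a type. If $J$ is a joint type of $(X,W)$, at most $2^{tH_J(X|W)}$ sequences $x^t$ have joint type $J$ with a given sequence of values of $W$. The \emph{type covering lemma}, in the form \cite[Lemma 2]{iw}, provides at most $2^{t(I(J)+o(1))}$ sequences of values of $W$ such that each $x^t$ of type $J_X$ has joint type $J$ with one of them. The $o(1)$ term is uniform in $J$.

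Finally, let $\Kc$ be a convex corner. The function $H_{\Kc}$ takes values in $[0,\log n]$, and it is concave as a minimum of linear functions. For $t\ge2$,
\begin{align}
\|Q-Q'\|_1\le n/t\quad\Longrightarrow\quad|H_{\Kc}(Q)-H_{\Kc}(Q')|\le\frac{2+n\log(nt)}{t}.\label{eq:continuity}
\end{align}
Indeed, let $u$ attain $H_{\Kc}(Q)$ and put $u'=(1-1/t)u+\one/(nt)\in\Kc$. Then $0\le\log(1/u')\le\log(nt)$ and $\log(1/u')\le\log(1/u)+2/t$. Using $u'$ in \eqref{eq:entropy} for $Q'$ bounds $H_{\Kc}(Q')-H_{\Kc}(Q)$, and the other direction is symmetric. In particular, $H_{\Kc}$ is continuous.

\section{Proof of Corollary \ref{cor:dilation}}\label{app:dilation}

Theorem \ref{thm:main} gives $\Lc_{\Theta}=\max_Q(H_{\Bc}(Q)-H_{\Ac}(Q))$. That such an entropy gap is the logarithm of a dilation ratio was observed by Simonyi in connection with the imperfection ratio \cite{simonyi}. We include the argument.

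Let $c^*=\min\{c>0:\Ac\subseteq c\Bc\}$. Since $u/c^*\in\Bc$ for all $u\in\Ac$, we have $H_{\Bc}\le H_{\Ac}+\log c^*$. Now let $0<c<c^*$ and take $u\in\Ac\setminus c\Bc$. By separation, some $w$ satisfies $\ip{w}{u}>c\ip{w}{v}$ for all $v\in\Bc$. As $\Bc$ is down-closed, we may replace $w$ by $[w]^+$. Put $Q=wu/\ip{w}{u}$. For $v\in\Bc$, Jensen's inequality gives
\begin{align*}
\sum_{x:\,Q(x)>0}Q(x)\log\frac{v(x)}{u(x)}\le\log\frac{\ip{w}{v}}{\ip{w}{u}}\le-\log c.
\end{align*}
Hence $H_{\Bc}(Q)\ge H_{\Ac}(Q)+\log c$. Letting $c\to c^*$ proves the first claim.

Suppose $\Theta$ is a disjoint union of cliques. A vector $u\ge0$ lies in $c\Bc$ if and only if its maxima over the cliques sum to at most $c$. Equivalently, $u(R)\le c$ for every transversal $R$. So $c^*=\max_R\max_{u\in\Ac}u(R)$, and $u\in\Ac$ if and only if $u(R\cap T)\le1$ for all $R$ and all independent $T$. The restriction of any $u\in\Ac$ to $R$ is therefore a fractional clique of $\Gamma[R]$. Conversely, a fractional clique of $\Gamma[R]$, extended by zero, lies in $\Ac$. Thus $c^*=\max_R\chi_f(\Gamma[R])$.\hfill\IEEEQED

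\section{Proofs of Theorem \ref{thm:memory} and Remark \ref{rem:blocks}}\label{app:memory}

\begin{IEEEproof}[Proof of Theorem \ref{thm:memory}]
For the upper bound, we color each type class by the usual random covering argument. Let $v$ attain $H_{\Gamma}(Q)$. Then $v(x)$ is the probability that a suitable random independent set contains $x$. A product of $t$ independent copies of this set contains each $x^t\in\Tc_Q$ with probability $2^{-tH_{\Gamma}(Q)}$. Draw
\begin{align*}
M_Q\doteq\lceil nt\,2^{tH_{\Gamma}(Q)}\rceil
\end{align*}
such products independently. The expected number of sequences of $\Tc_Q$ left uncovered is at most $n^te^{-nt}<1$. So $\Tc_Q$ can be partitioned into at most $M_Q$ independent sets of $\Gamma_t$.

Let $C$ send the type in $\lceil\log\nu\rceil$ bits, followed by the index of the part in $\lceil\log M_Q\rceil$ bits. This is a valid deterministic prefix code with the stated lengths. Consider any $\pi$, $\Theta$ and $g$. Each codeword contributes at most $S_g(\pi)$ to $S_g(\pi,C)$. The codewords of type $Q$ together contribute at most $\pi(\Tc_Q)$, which is at most $2S_g(\pi)/b_Q$ by Lemma \ref{lem:guess}. Therefore
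\begin{align*}
\frac{S_g(\pi,C)}{S_g(\pi)}\le\sum_Q\min\{M_Q,\,2/b_Q\}\le2nt\nu\,2^{t\Fb(s)}.
\end{align*}

For the lower bound, fix a type $Q$. Lemma \ref{lem:dual}, applied to $\Bc$ and to $\Vc$, gives
\begin{align}
U_Q(N(z^t))\le\nu2^{-tH_{\Bc}(Q)},\qquad U_Q(T)\le\nu2^{-tH_{\Gamma}(Q)}\label{eq:small}
\end{align}
for all $z^t\in\Xc^t$ and $T\in\Imax(\Gamma_t)$. Draw
\begin{align*}
M\doteq\big\lceil\min\{2^{tH_{\Bc}(Q)},\ g2^{tH_{\Gamma}(Q)}\}\big\rceil
\end{align*}
sequences independently from $U_Q$, and let $\pi(x^t)$ count how often $x^t$ is drawn. By \eqref{eq:small}, $\pi(N(z^t))$ and $\pi(T)$ are binomial with means at most $2\nu$ and $2\nu g$, respectively. A binomial variable $Z$ with mean $\mu$ satisfies
\begin{align*}
\Pr\{Z\ge a\}\le2^{-a}\,\mathbb E[2^Z]\le2^{-a}e^{\mu}\le2^{2\mu-a}.
\end{align*}
Put $d\doteq4\nu+nt+2$. Each of the events $\pi(N(z^t))\ge d$ and $\pi(T)\ge gd$ has probability at most $2^{-nt-2}$, and there are at most $2^{nt}$ events of each kind. We can therefore fix an integer-valued $\pi$ such that
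\begin{align}
\pi(\Xc^t)=M,\qquad\pi(N(z^t))\le d\ \text{ for all }z^t,\qquad\pi(T)\le gd\ \text{ for all }T\in\Imax(\Gamma_t).\label{eq:sparse}
\end{align}

The second property gives $S_g(\pi)\le gd$. Let $C$ be any valid mapping. By the third property, each function $\pi\,C(y|\cdot)$ is supported on at most $gd$ sequences. Guessing its $g$ heaviest sequences captures at least a fraction $1/d$ of its mass. Summing over $y$ gives $S_g(\pi,C)\ge M/d$. Hence
\begin{align}
L(\pi,C)\ge\log\frac{M}{gd^2}\ge t\min\{H_{\Bc}(Q)-s,\ H_{\Gamma}(Q)\}-2\log d.\label{eq:memory:lower}
\end{align}
Choose $Q$ to maximize the right side. Since $L(\pi,C)\ge0$ and $\log d=O(\log t)$, \eqref{eq:continuity} gives $L(\pi,C)\ge t\Fb(s)-O(\log t)$. The source $\pi/M$ does not depend on $C$. The statement about rates follows because $\Fb$ is $1$-Lipschitz.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Remark \ref{rem:blocks}]
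Take $\pi$ as in \eqref{eq:sparse}, for length $k$, for $g=\lceil2^{k\sigma}\rceil$ and for the maximizing type. Regard $\Xc^k$ as the source alphabet, with confusion graph $\Gamma_k$ and neighborhoods $N(z^k)$. Let $\Ac_k$ and $\Bc_k$ be the corresponding corners.

Every $v\in\Bc_k$ has $\ip{\pi}{v}\le d$, so Jensen's inequality gives $H_{\Bc_k}(\pi/M)\ge\log(M/d)$. The vector $\pi/(gd)$ has total weight at most one on each independent set, so it lies in $\Ac_k$. It is at least $1/(gd)$ on the support of $\pi$, and hence $H_{\Ac_k}(\pi/M)\le\log(gd)$. Apply Theorem \ref{thm:main} on this alphabet, with guessing rate $k\sigma\le\log g$. The optimal leakage per block is nonnegative and at least $\log(M/(gd^2))$. By the second inequality in \eqref{eq:memory:lower} and by \eqref{eq:continuity}, it is at least $k\Fb(\sigma)-O(\log k)$.
\end{IEEEproof}

\section{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor:threshold}}\label{app:exact}

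\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
For exact guesses, $S_g(\pi)$ is the sum of the $g$ largest values of $\pi$. We first show that the uniform source is the worst one for every $C$, which for $g=1$ is the result of \cite{braun}. Let $\theta$ be the $g$th largest value of $\pi$, and let $\delta=\sum_{x^t}[\pi(x^t)-\theta]^+$. Then $S_g(\pi)=g\theta+\delta$. Since $\pi\le\theta\one+[\pi-\theta]^+$ and $S_g(\one,C)\ge S_g(\one)=g$,
\begin{align*}
S_g(\pi,C)\le\theta S_g(\one,C)+\delta\le\frac{S_g(\one,C)}{g}\,S_g(\pi).
\end{align*}
The uniform source is memoryless. So both quantities in \eqref{eq:def} equal $\inf_C\log(S_g(\one,C)/g)$.

By subadditivity, replacing each codeword $y$ by the set $T_1(y)\times\dots\times T_t(y)$ does not increase $S_g(\one,C)$; this is the merging argument of \cite[Lemmas 1 and 2]{liu}. Moreover, $S_g(f)=\max_{v\in\Kc}\ip{f}{v}$ for $f\ge0$, where $\Kc=\{v\in[0,1]^{\Xc^t}:v(\Xc^t)\le g\}$. Lemma \ref{lem:minimax}, with $G=\Gamma_t$ and $w=\one$, now gives
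\begin{align*}
\min_CS_g(\one,C)=\max\{u(\Xc^t):\ 0\le u\le1,\ u(T)\le g\text{ for all }T\in\Imax(\Gamma_t)\}.
\end{align*}
By \eqref{eq:lp}, the right side equals $g\,\chi_f(\Gamma_t;g)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:threshold}]
Here $\Bc=\{v\ge0:v(\Xc)\le1\}$, so $H_{\Bc}=H$. We have $\Lc^t_g=\Lb^t_g$ by Theorem \ref{thm:exact} when $g\le n^t$, and both are zero otherwise. Theorem \ref{thm:memory} then gives \eqref{eq:exact:rate}.

Write $\chi_f=\chi_f(\Gamma)$. We claim that $H_{\Gamma}(Q)=\log\chi_f$ if and only if $\chi_fQ$ is a fractional clique. If equality holds, then $\one/\chi_f$ is a minimizer in \eqref{eq:entropy}, and Lemma \ref{lem:dual} shows that $\chi_fQ$ is a fractional clique. Conversely, if $\chi_fQ$ is a fractional clique, then $\ip{Q}{v}\le1/\chi_f$ on $\Vc$. Jensen's inequality gives $H_{\Gamma}(Q)\ge\log\chi_f$, and \eqref{eq:korner} gives equality.

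If $\Gamma$ has an edge, then $\log\chi_f>0$. By the claim and \eqref{eq:korner}, the value of \eqref{eq:exact:rate} is $\log\chi_f$ if and only if some fractional clique $w$ of total weight $\chi_f$ has $H(w/\chi_f)-\sigma\ge\log\chi_f$. This is the condition $\sigma\le\sigma^*(\Gamma)$.

Finally, \eqref{eq:korner} and $H(X|W)\le\log\alpha(\Gamma)$ give $H_{\Gamma}(Q)\ge[H(Q)-\log\alpha(\Gamma)]^+$. At $\sigma=\log\alpha(\Gamma)$, the first term in \eqref{eq:exact:rate} is therefore the smaller one, and the uniform $Q$ maximizes it.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We combine Lemma \ref{lem:transfer} with a joint-type argument in the manner of \cite{iw}. The functions $I$ and $\Phi$ are continuous on a compact set, and hence uniformly continuous. By concavity, $E(Q,r)\le H_{\Bc}(Q)$. So by \eqref{eq:identity}, the claimed value is
\begin{align}
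\sup_Q\big([H_{\Bc}(Q)-\sigma]^+-[E(Q,r)-\sigma]^+\big).\label{eq:rate:target}
\end{align}

\emph{Achievability.} For each type $Q$, take a distribution attaining $E(Q,r)$. Round its entries up or down to multiples of $1/t$, keeping the $X$-marginal and the zero entries. The resulting joint type $J$ has $I(J)\le r+o(1)$ and $\Phi(J)\ge E(Q,r)-o(1)$, uniformly in $Q$. Take the sequences $T^t=(T_1,\dots,T_t)$ provided by the type covering lemma. Map each $x^t\in\Tc_Q$ to a pair $(Q,T^t)$ such that $(x^t,T^t)$ has joint type $J$. This mapping $C$ is valid and has rate at most $r+o(1)$.

For $J_W(T)>0$, let $w_T$ be the dual vector of $(\Bc,J_{X|W=T})$. Fix a codeword $(Q,T^t)$. The function $\prod_jw_{T_j}(x_j)$ has total mass at most one on any $N(z^t)$, and it equals $2^{-t(H_J(X|W)-\Phi(J))}$ on every sequence mapped to this codeword. So one guess covers at most $2^{t(H_J(X|W)-\Phi(J))}$ of those sequences. Summing over the codewords,
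\begin{align*}
S_1(U_Q,C)\le2^{t(I(J)+o(1))}\cdot2^{t(H_J(X|W)-\Phi(J))}\cdot\nu2^{-tH(Q)}\le2^{-t(E(Q,r)-o(1))}.
\end{align*}
Hence $S_g(U_Q,C)\le2^{-t([E(Q,r)-\sigma]^+-o(1))}$, uniformly in $Q$. By \eqref{eq:transfer:upper}, the leakage rate is at most \eqref{eq:rate:target}.

\emph{Converse.} Fix a distribution $Q$, types $Q_t\to Q$, and valid mappings $C_t$ with $t^{-1}\log|\Yc_t|\le r+o(1)$. Let $X^t\sim U_{Q_t}$, let $Y$ be its codeword, and write $T^t(Y)=(T_1(Y),\dots,T_t(Y))$. There are at most $\nu'\doteq(t+1)^{n2^n}$ joint types. So $(X^t,T^t(Y))$ has some joint type $J_t$ with probability at least $1/\nu'$. This probability is also at most
\begin{align*}
|\Yc_t|\,2^{tH_{J_t}(X|W)}/|\Tc_{Q_t}|\le\nu|\Yc_t|\,2^{-tI(J_t)}.
\end{align*}
Thus $I(J_t)\le r+o(1)$. Every limit point of $(J_t)$ is then feasible for $E(Q,r)$, and so $\Phi(J_t)\le E(Q,r)+o(1)$.

Let $q_T$ realize a vector attaining $H_{\Bc}$ at the conditional distribution of $X$ given $W=T$ under $J_t$. If $T$ has probability zero, choose $q_T$ arbitrarily. On seeing $y$, the adversary draws $g$ guesses independently from $\prod_jq_{T_j(y)}$. When the joint type is $J_t$, each guess succeeds with probability at least $2^{-t\Phi(J_t)}$. By \eqref{eq:amplify},
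\begin{align*}
S_g(U_{Q_t},C_t)\ge\frac1{2\nu'}\min\{1,g2^{-t\Phi(J_t)}\}.
\end{align*}
Now \eqref{eq:transfer:lower} and the continuity of $H_{\Bc}$ give
\begin{align*}
\liminf_{t\to\infty}t^{-1}\max_PL(P^{\otimes t},C_t)\ge[H_{\Bc}(Q)-\sigma]^+-[E(Q,r)-\sigma]^+.
\end{align*}
Taking the supremum over $Q$ completes the proof.\hfill\IEEEQED

\end{document}
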